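# Linear Distributed Observers for LTI Plants: Necessary and Sufficient Message Dimension for Accuracy Within a Bounded Factor of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant (LTI) plant of order $n$, driven by nondegenerate white Gaussian noise, is measured in independent white Gaussian noise by $m$ observers. Once per step, each observer broadcasts $b$ real numbers over a directed graph whose largest finite distance is $D$. Under a necessary detectability condition, Park and Martins showed that exchanging state estimates keeps all errors bounded. We ask when a linear scheme can match the error covariance attainable with unlimited messages, at every observer, up to a factor that does not depend on the plant. In the worst case over graphs, this is possible if and only if $b\ge (n-1)D+1$. At that dimension, LTI observers achieve a factor $O(mD^4)$. Below it, the factor is unbounded on one fixed tree, even with time-varying gains and unlimited memory. We also study observers that exchange only state estimates. For fixed $n\ge3$, and plants with no eigenvalue on the unit circle and signal-to-noise ratio at most $\sigma\ge2$ per observer, the best worst-case factor is $\Theta(m\sigma)$.

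## I. Introduction

Let $m$ observers monitor the LTI plant
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=H_ix(k)+v_i(k),\qquad x(k)\in\mathbb R^n. \tag{1}$$
The observers are the vertices of a directed graph $\mathcal G=(\mathbb V,\mathbb E)$. Observer $i$ reads $y_i$ and broadcasts one message per step along its outgoing edges.

Park and Martins [1] determined when the network can achieve *omniscience*, meaning that without noise every estimation error tends to zero. They proved that whenever some scheme does so, there are LTI observers that do so while exchanging only state estimates. With noise, the errors of these observers have bounded variance. Their theorem does not compare this variance with the smallest one that the graph allows.

**The goals of this paper** are **(i)** to find the message dimension at which linear observers match every other scheme in accuracy, up to a plant-independent factor, and **(ii)** to determine what is lost by exchanging only state estimates. **The main difficulties** are that **(i)** one message must serve receivers with different side information and **(ii)** compression errors circulate around the cycles of $\mathcal G$.

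### A. Motivation

*1) Centralized vs Distributed:* The most accurate scheme relays every measurement to every observer. Its messages grow with the number of sensors, which is the main reason given in [1] for exchanging estimates. To choose between the two, one needs to know what the shorter messages cost.

*2) Linear vs Nonlinear:* By analogy with Witsenhausen's example [2], it is suggested in [1] that nonlinear observers may be more accurate than linear ones. A nonlinear scheme can encode all its data in the digits of one real number, so its accuracy does not depend on the message dimension. For linear schemes, we show that there is a sharp threshold.

### B. Contribution of This Work

We assume the noise model and the detectability condition of Section II, and that the plant and the graph are known to the designer.

**(i)** A plant-independent factor is achievable by linear schemes on all graphs with largest finite distance $D$ exactly when $b\ge(n-1)D+1$. The threshold does not otherwise depend on the number of observers or outputs. In particular, for $n,D\ge2$, no linear filter that exchanges only state estimates has such a guarantee.

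**(ii)** Suppose that $A$ has no eigenvalue on the unit circle, and let $\sigma_j$ be the signal-to-noise ratio of observer $j$. Then observers of order $n$ with constant gains, exchanging only estimates, achieve any factor above $\sum_j(1+\sigma_j)$. For fixed $n\ge3$ and a common bound $\sigma\ge2$ on the $\sigma_j$, this is optimal in the worst case, up to a constant, among linear schemes with $b=n$.

### C. Paper Organization

Section II formulates the problem and reviews earlier work. Section III states the main result. Section IV treats observers that exchange state estimates. Section V proves the main result, and Section VI concludes.

## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathbb N_i$ | Vertex $i$ together with its in-neighbors |
| $d(j,i)$ | Length of a shortest path from $j$ to $i$, or $\infty$ if there is none |
| $\mathbb A_i$ | The set of $j$ with $d(j,i)<\infty$ |
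| $H_{\mathbb U}$ | The matrices $H_j$, $j\in\mathbb U$, stacked |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$, $\preceq$ | Euclidean norm, spectral norm, semidefinite order |

The *depth* of $\mathcal G$ is its largest finite distance. For a strongly connected graph, this is the diameter.

### B. The Class of Linear Schemes and Main Problem

The noises $w,v_1,\dots,v_m$ are independent, white, zero-mean and Gaussian. The covariance of $w$ is $Q\succ0$, and outputs are scaled so that each $v_i$ has covariance $I$. When measuring accuracy we take $x(0)=0$, and all signals vanish at negative times.

A *source component* is a strongly connected component that no edge enters. We always assume the **detectability condition** of [1]: $(A,H_{\mathbb U})$ is detectable for each source component $\mathbb U$.

**Definition II.1.** In a *scheme of dimension $b$*, observer $i$ computes a message $\mu_i(k+1)\in\mathbb R^b$ and an estimate $\hat x_i(k+1)$ from $y_i(t)$ and $\mu_p(t)$, for $t\le k$ and $p\in\mathbb N_i$. Initially $\mu_i(0)=0$. The scheme is *linear* if the messages are linear, possibly time-varying, functions of these data. It is *LTI* if each observer is a finite-dimensional LTI system.

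The observers of [1] are linear schemes of dimension $n$, whatever the size of their augmented states.

In any scheme, $\hat x_i(k)$ can depend on $y_j(t)$ only if $t\le k-1-d(j,i)$. For $\mathbb U\subseteq\mathbb A_i$, let $P_i^{\mathbb U}(k)$ be the conditional covariance of $x(k)$ given all such samples with $j\in\mathbb U$. We use three standard facts about Kalman filtering [3].

**(F1)** For a sequence $z(0),\dots,z(k)$, let
$$\mathcal E(z)=\sum_{t=0}^{k-1}|Q^{-1/2}(z(t+1)-Az(t))|^2,\qquad \mathcal O_j(z)=\sum_{t=0}^{k-1-d(j,i)}|H_jz(t)|^2 .$$
Taking a Schur complement in the conditional precision matrix of the trajectory gives, for $k\ge1$,
$$\xi^TP_i^{\mathbb U}(k)^{-1}\xi=\min\Big\{\mathcal E(z)+\sum_{j\in\mathbb U}\mathcal O_j(z):\ z(0)=0,\ z(k)=\xi\Big\}. \tag{2}$$

**(F2)** $P_i^{\mathbb U}(k)$ is nondecreasing in $k$. It is bounded if and only if $(A,H_{\mathbb U})$ is detectable.

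**(F3)** In that case its limit $P_i^{\mathbb U}$ is attained by an LTI filter with stable error dynamics. This filter is the steady-state Kalman predictor, followed by finitely many Kalman steps that use the more recent samples.

Write $P_i^*(k)$ and $P_i^*$ when $\mathbb U=\mathbb A_i$. The limit is finite because $\mathbb A_i$ contains a source component.

**Definition II.2.** A scheme *achieves ratio $\rho$* if, for all $i\in\mathbb V$ and $c\in\mathbb R^n$,
$$\limsup_{k\to\infty}\mathrm E\big[(c^T(x(k)-\hat x_i(k)))^2\big]\le\rho\,c^TP_i^*c .$$

Relaying all measurements achieves ratio 1, and no scheme achieves less.

---

***Problem:*** Given $n$ and $D$, find the values of $b$ with the following property. For each graph of depth at most $D$, there is a finite $\rho$ such that every plant of order $n$ admits a linear scheme of dimension $b$ with ratio $\rho$.

---

### C. Comparative Review of Related Work

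The existence theory of [1] was developed further in [4], [5], [6], which address augmented states, convergence rates and observer order. Consensus-based Kalman filters are proposed and analyzed in [7], [8], [9]. The optimal decay exponent for a noiseless plant with noisy links is studied in [10]. The limit imposed by graph distances, which defines our benchmark, is studied for detection in [11].

Several ingredients of our proofs have precedents.

- Common process noise is known to degrade the fusion of local estimates [12], and windows of past states are a known tool for processing delayed data [13]. We determine how far such a window can be compressed.
- The locally optimal gains of Section IV follow the approach of Alriksson and Rantzer [14]; see also [15], [16].
- Dasaratha, Golub and Hak [17] obtain stationary weights from a fixed point of the error covariance map, for a scalar state.
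- Appendix II uses the passage from polynomial degree to matrix rank that underlies Sherstov's pattern matrix method [18].

We know of no earlier determination of the message dimension in the Problem, or of the worst-case ratio of observers that exchange estimates.

## III. Main Result

---

**Theorem III.1 (Message Dimension for Bounded Ratio).** Let $n,D\ge1$.

**(i)** Suppose $b\ge(n-1)D+1$. For every graph with $m$ vertices and depth at most $D$, and every plant (1) of order $n$ satisfying the detectability condition, some LTI scheme of dimension $b$ achieves omniscience and ratio $1700\,mD^4$.

**(ii)** Suppose $b\le(n-1)D$. There is a directed tree of depth $D$, depending only on $n$ and $D$, with the following property. For every $\rho<\infty$, some plant of order $n$ satisfying the detectability condition admits no linear scheme of dimension $b$ with ratio $\rho$.

---

**Remark III.2.** The bound in (i) does not depend on $n$, $A$, $Q$ or the $H_i$. Some of the gains come from Brouwer's fixed point theorem, and we do not give an efficient algorithm for computing them.

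***Example:*** Let $n=D=2$, $x=(x',\theta)$, $A=aI$ and $Q=a^2I$, with $a\gg\Lambda\gg1$. A hub measures $x'$ and $a^{-3}\theta$. It also obtains a measurement of $\Lambda x'$ one step late. One receiver hears only the hub and needs both of its fresh measurements. A second receiver also obtains, by another route, an equally late measurement of $\Lambda x'+a^{-1}\theta$. To extract $\theta$, it must cancel $\Lambda x'$, and only the late measurement is precise enough for this. The hub therefore needs three numbers per step, although the state has two components.

### A. Additional Facts About the Threshold

The proof of (ii) remains valid when all edges of the tree are made bidirectional. The diameter is then at most $2D+2$. Thus, for $n\ge2$, the required dimension grows linearly with the diameter on undirected graphs as well.

The plants in (ii) have large eigenvalues. For a fixed unstable $A$, with arbitrary sensor gains, the loss can still be exponential in $\sqrt{D/b}$.

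**Proposition III.3.** Fix $a>1$, $A=\mathrm{diag}(0,a)$ and $Q=I$, and let $C_a=2+1/(a^2-1)$. Let $b,L\ge1$ be integers and $\rho<a^{2L-2}/C_a$. There are a directed tree of depth $(bL+1)L+1$ and output matrices, satisfying the detectability condition, for which no linear scheme of dimension $b$ achieves ratio $\rho$.

Above the threshold, some power of $m$ is unavoidable.

**Proposition III.4.** There is an absolute constant $c_0>0$ with the following property. For infinitely many $m$, some scalar plant and some graph of depth 2 with $m$ vertices satisfy the detectability condition and admit no linear scheme of dimension at most $m^{c_0}$ with ratio $m^{c_0}$.

Both propositions are proved in the Appendices.

## IV. Application to Observers That Exchange State Estimates

Consider the observers
$$\hat x_i(k+1)=A\hat x_i(k)+\mathbf K_i\big(y_i(k)-H_i\hat x_i(k)\big)+\sum_{p\in\mathbb N_i\setminus\{i\}}\mathbf W_{ip}\big(\hat x_p(k)-\hat x_i(k)\big). \tag{3}$$
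By Theorem III.1, a general bound on their ratio must involve the plant. When $A$ has no eigenvalue on the unit circle, define the signal-to-noise ratios and their total by
$$\sigma_j=\max_{|z|=1}\|H_j(zI-A)^{-1}Q^{1/2}\|^2,\qquad \kappa=\sum_{j\in\mathbb V}(1+\sigma_j).$$

**Theorem IV.1.**

**(i)** Suppose that the detectability condition holds and that $A$ has no eigenvalue on the unit circle. For every $\epsilon>0$, there are constant gains for which (3) achieves omniscience and ratio $(1+\epsilon)\kappa$.

**(ii)** Let $n\ge3$, $m\ge3n$ and $\sigma\ge2$. There are an undirected tree with $m$ vertices and a plant as in (i), with all $\sigma_j\le\sigma$, for which no linear scheme of dimension $b\le2n-3$ achieves ratio $m\sigma/(900n^2)$.

Step I compares $P_i^*$ with the filters that use a single observer's output. Step II finds gains that do as well as all of these filters at once.

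### A. Step I

**Lemma IV.2.** For $k\ge1$,
$$P_i^*(k)^{-1}\preceq\sum_{j\in\mathbb A_i}(1+\sigma_j)\,P_i^{\{j\}}(k)^{-1}.$$

*Proof.* Let $z^0$ minimize $\mathcal E$ among sequences from $0$ to $\xi$. For any other such sequence $z$,
$$\mathcal E(z)=\mathcal E(z^0)+\mathcal E(z-z^0).$$
The difference $z-z^0$ vanishes at both ends. Extending it by zero and applying Parseval's identity gives $\mathcal O_j(z-z^0)\le\sigma_j\mathcal E(z-z^0)$. By the triangle and Cauchy–Schwarz inequalities,
$$\mathcal O_j(z^0)\le(1+\sigma_j)\big(\mathcal O_j(z)+\mathcal E(z-z^0)\big).$$
Add $\mathcal E(z^0)$ and minimize over $z$. By (2),
$$\mathcal E(z^0)+\mathcal O_j(z^0)\le(1+\sigma_j)\,\xi^TP_i^{\{j\}}(k)^{-1}\xi.$$
Now sum over $j$, and use $z^0$ as a candidate in (2) for $\mathbb U=\mathbb A_i$. ∎

### B. Step II

Choose $\delta>0$ with $\delta(I+AA^T)\preceq\epsilon Q$. Given $\Sigma\succeq0$, let $e=(e_i)_{i\in\mathbb V}$ have covariance $\Sigma$. Let $w,v_i$ be as in (1), let $\nu_{ip}$ be standard Gaussian vectors, and take all of these independent. Set
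$$r_i=\Big(H_ie_i+v_i,\ \big(e_i-e_p+\sqrt\delta\,\nu_{ip}\big)_{p\in\mathbb N_i\setminus\{i\}}\Big),\qquad e_i^+=Ae_i+w-\mathbf L_ir_i,$$
where $\mathbf L_i=(\mathbf K_i,(\mathbf W_{ip})_p)$ is the regression coefficient of $Ae_i$ on $r_i$. Define
$$\Phi(\Sigma)=\mathrm{Cov}(e^+)+\delta I.$$
This map is continuous because $\mathrm{Cov}(r_i)\succ0$.

Regression minimizes $\mathrm{Cov}(e_i^+)$ in the semidefinite order. Compare it with using only a Kalman gain, and with using only $\mathbf W_{ip}=A$. This gives
$$\Phi(\Sigma)_{ii}\preceq \mathrm{Ric}_i(\Sigma_{ii})+\epsilon Q,\qquad \Phi(\Sigma)_{ii}\preceq A\Sigma_{pp}A^T+(1+\epsilon)Q, \tag{4}$$
where
$$\mathrm{Ric}_i(P)=\min_K\,\big[(A-KH_i)P(A-KH_i)^T+KK^T+Q\big].$$
The map $\mathrm{Ric}_i$ is monotone and satisfies $\mathrm{Ric}_i((1+\epsilon)P)+\epsilon Q\preceq(1+\epsilon)\mathrm{Ric}_i(P)$.

### C. Proof of Theorem IV.1

**(i)** Define
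$$\mathcal K_k=\{\Sigma\succeq0:\ \Sigma_{ii}\preceq(1+\epsilon)P_i^{\{j\}}(k)\text{ for all }i\text{ and }j\in\mathbb A_i\}.$$
These sets are nonempty and convex, and they increase with $k$ by (F2).

We have $P_j^{\{j\}}(k+1)=\mathrm{Ric}_j(P_j^{\{j\}}(k))$. If $p$ immediately precedes $i$ on a shortest path from $j$, then $P_i^{\{j\}}(k+1)=AP_p^{\{j\}}(k)A^T+Q$. Hence (4) gives $\Phi(\mathcal K_k)\subseteq\mathcal K_{k+1}$.

For $\Sigma\in\mathcal K_k$ and $k\ge1$, Lemma IV.2 gives $\Sigma_{ii}^{1/2}P_i^*(k)^{-1}\Sigma_{ii}^{1/2}\preceq(1+\epsilon)\kappa I$. Therefore
$$\Sigma_{ii}\preceq(1+\epsilon)\kappa P_i^*. \tag{5}$$
The closure of $\bigcup_k\mathcal K_k$ is thus compact, convex and invariant under $\Phi$. By Brouwer's theorem it contains a fixed point $\Sigma$, which satisfies (5).

Use the corresponding gains in (3). Let $\mathcal A$ be the state matrix of the error dynamics and $N$ the covariance of the noise driving them. Then $\Sigma\succeq\mathcal A\Sigma\mathcal A^T+N+\delta I$. So $\mathcal A$ is stable, and the limiting error covariance is at most $\Sigma$.

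**(ii)** Let $\rho=m\sigma/(900n^2)$. We may assume $\rho\ge1$. Use the bidirectional tree of Subsection V-C with
$$D=2,\qquad M=\lfloor m/n\rfloor-2\ge \frac m{4n},\qquad \Lambda^2=\frac{M\sigma}2\ge4 .$$
It has $n(M+2)$ vertices. Attach the remaining vertices to the hub as leaves that measure nothing; this does not affect the proof of Lemma V.5.

As $a\to\infty$, each $\sigma_j$ tends to $0$, $1$ or $\sigma/2$, so $\sigma_j\le\sigma$ for large $a$. Since $\rho<\Lambda^2/(108n)$, Lemma V.5(a) applies. ∎

## V. Proof of Main Theorem

Subsection V-A compresses a window of measurements. Subsection V-B propagates the compressed windows through the graph. Subsection V-C proves the lower bound, and Subsection V-D combines these results.

In Subsections V-A and V-B we choose state coordinates in which $Q=I$. This does not change any ratio.

### A. Useful Results on Windows of Measurements

For $t\ge1$ and $\xi=(\xi_0,\dots,\xi_{t-1})\in(\mathbb R^n)^t$, define
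$$C_{i,t}\,\xi=(H_j\xi_s)_{(j,s):\ d(j,i)\le s<t},\qquad \Delta_t\,\xi=(\xi_{s-1}-A\xi_s)_{1\le s<t}.$$
If $\xi_s=x(k-1-s)$, the first vector lists the noiseless outputs in this window that can reach $i$ by time $k$. The second is $(w(k-2),\dots,w(k-t))$.

**Definition V.1.** Observer $i$ is *saturated at $t$* if, for all $\xi$,
$$|\xi_{t-1}|^2\le4D\big(|C_{i,t}\xi|^2+|\Delta_t\xi|^2\big). \tag{6}$$
Let $\tau_i$ be the least such $t$, or $\infty$ if there is none. Let $t_i=\min(\tau_i,D)$ and $\mathbb U_i=\{j:d(j,i)<\tau_i\}$.

Suppose $p\in\mathbb N_i$ is saturated at $t$. Apply (6) to the last $t$ blocks of a window of length $t+1$, and use $d(j,i)\le d(j,p)+1$. This shows that $i$ is saturated at $t+1$. Hence
$$\tau_i\le\tau_p+1\qquad(p\in\mathbb N_i). \tag{7}$$

The next two lemmas show that saturation makes distant sensors dispensable, while each unsaturated step saves one dimension.

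**Lemma V.2.** The pair $(A,H_{\mathbb U_i})$ is detectable, and $P_i^{\mathbb U_i}\preceq(1+4D)P_i^*$.

*Proof.* If $\tau_i=\infty$, then $\mathbb U_i=\mathbb A_i$. Otherwise let $k>\tau_i$, and let $z$ attain the minimum $J$ in (2) for $\mathbb U_i$. Form $\tilde z$ from $z$ by setting all terms before time $k-\tau_i$ to zero.

For $j\notin\mathbb U_i$ we have $\mathcal O_j(\tilde z)=0$. The only new term in $\mathcal E(\tilde z)$ is $|z(k-\tau_i)|^2$, which is at most $4DJ$ by (6). The cost of $\tilde z$ for $\mathbb A_i$ is therefore at most $(1+4D)J$.

Thus $P_i^*(k)^{-1}\preceq(1+4D)P_i^{\mathbb U_i}(k)^{-1}$. Invert this inequality and apply (F2). ∎

**Lemma V.3.** There is a matrix $F_i$ with $\|F_i\|\le1$ and
$$\mathrm{rank}\,(C_{i,t_i}-F_i\Delta_{t_i})\le(n-1)t_i+1 .$$

*Proof.* Write $C=C_{i,t_i}$ and $\Delta=\Delta_{t_i}$. For each $1\le t<t_i$, inequality (6) fails. So there is $\xi^t\in(\mathbb R^n)^t$ with
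$$|\xi^t_{t-1}|=1,\qquad |C_{i,t}\xi^t|^2+|\Delta_t\xi^t|^2<\frac1{4D}.$$
Pad $\xi^t$ with zeros to length $t_i$. Block $t$ of $\Delta\xi^t$ is then the unit vector $\xi^t_{t-1}$. The remaining blocks together have norm below $1/(2\sqrt D)$, and so does $C\xi^t$.

Let $\xi=\sum_t\alpha_t\xi^t$. The unit blocks occupy distinct positions, and $\sum_t|\alpha_t|\le\sqrt D\,|\alpha|$. Hence
$$|C\xi|\le\tfrac12|\alpha|\le|\Delta\xi| .$$
The span $\mathcal N$ of the $\xi^t$ therefore has dimension $t_i-1$, and $\Delta\xi\mapsto C\xi$ is a well-defined contraction on $\Delta\mathcal N$. Extend it by zero on the orthogonal complement to obtain $F_i$.

The matrix $C-F_i\Delta$ has $nt_i$ columns and vanishes on $\mathcal N$, which gives the rank bound. ∎

### B. Propagation of Compressed Windows

Let $\mathcal R_i$ be the range of $C_{i,t_i}-F_i\Delta_{t_i}$, and let the columns of $T_i$ be an orthonormal basis of it. Define
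$$Y_i(k)=\big(H_jx(k-1-s)\big)_{(j,s):\ d(j,i)\le s<t_i},\qquad f_i(k)=F_i\big(w(k-1),\dots,w(k+1-t_i)\big).$$
Then
$$Y_i(k+1)-f_i(k)\in\mathcal R_i. \tag{8}$$
Observer $i$ keeps an estimate $\hat Y_i(k)\in\mathcal R_i$ of $Y_i(k)$ and broadcasts $\mu_i(k)=T_i^T\hat Y_i(k)$. This message determines $\hat Y_i(k)$. By Lemma V.3, it has at most $(n-1)D+1$ entries.

The update uses the following observation.

**(P)** If $1\le s\le D$ and $d(j,i)\le s<\tau_i$, then $Y_p$ has a block $(j,s-1)$ for some $p\in\mathbb N_i$.

Indeed, some $p\in\mathbb N_i$ has $d(j,p)\le s-1$, and (7) gives $s-1<t_p$.

Observer $i$ assembles a vector $\tilde Y_i(k)$ indexed like $Y_i$. Its block $(i,0)$ is $y_i(k)$. For $s\ge1$, its block $(j,s)$ is block $(j,s-1)$ of $\hat Y_p(k)$, for a fixed $p$ given by (P). The update is
$$\hat Y_i(k+1)=\mathbf\Pi_i\tilde Y_i(k), \tag{9}$$
where $\mathbf\Pi_i$ is a constant projection onto $\mathcal R_i$, not necessarily orthogonal.

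Let $e_i=\hat Y_i-Y_i$ and $\eta_i(k)=\tilde Y_i(k)-Y_i(k+1)$. Block $(i,0)$ of $\eta_i(k)$ is $v_i(k)$. For $s\ge1$, its block $(j,s)$ is block $(j,s-1)$ of $e_p(k)$. By (8),
$$e_i(k+1)=\mathbf\Pi_i\big(\eta_i(k)+f_i(k)\big)-f_i(k). \tag{10}$$
Let $\omega(k)=(w(k-1),\dots,w(k-D))$. Equation (10) and the shift of $\omega$ form an LTI system with state $(e,\omega)$ and input $(w,v)$. Denote its matrices by $(\mathcal A,\mathcal B)$.

**Lemma V.4.** The projections can be chosen so that $\mathcal A$ is stable and the transfer matrix from $(w,v)$ to each block of each $e_i$ has squared $H_\infty$ norm at most $338D^3$.

*Proof.* Let $\gamma=1+1/D$, so that $\gamma^D<3$. Given $\Sigma\succeq0$, let $(e,\omega)$ have covariance $\gamma\Sigma$. Let $(w,v)$ be independent of it, with covariance $I$. Form $\eta_i$ and $f_i$ from these vectors as above, and set
$$\Gamma_i=I+\mathrm{Cov}(\eta_i+f_i),\qquad \mathbf\Pi_i=T_i(T_i^T\Gamma_i^{-1}T_i)^{-1}T_i^T\Gamma_i^{-1}.$$
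If $\mathcal R_i=\{0\}$, take $\mathbf\Pi_i=0$. The matrix $\Gamma_i^{-1/2}\mathbf\Pi_i\Gamma_i^{1/2}$ is an orthogonal projection, so
$$\mathbf\Pi_i\Gamma_i\mathbf\Pi_i^T\preceq\Gamma_i. \tag{11}$$
With these projections, define the continuous map
$$\Phi(\Sigma)=\gamma\mathcal A\Sigma\mathcal A^T+\mathcal B\mathcal B^T+\mathrm{diag}(I,0).$$
This is the covariance after one update, with $I$ added to the $e$-part.

*An invariant set.* Let $\beta_{-1}=1$ and $\beta_s=\sqrt\gamma\,\beta_{s-1}+6$. For $s<D$,
$$\beta_s\le\sqrt3\,(1+6D)\le13D.$$
Let $\mathcal K$ consist of the matrices $\Sigma\succeq0$ such that:

- the $\omega$-part equals $\mathrm{diag}(I,\gamma I,\dots,\gamma^{D-1}I)$;
- the diagonal block belonging to block $(j,s)$ of $e_i$ is at most $\beta_s^2I$, for all $i,j,s$.

This set is nonempty, convex and compact. Let $\Sigma\in\mathcal K$. The first condition holds for $\Phi(\Sigma)$ because $\omega$ is a shift register.

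For the second, measure a random vector $Z$ by the seminorm $\|\mathrm{Cov}\,Z\|^{1/2}$. Block $(j,s)$ of $\eta_i$ has size at most $\sqrt\gamma\,\beta_{s-1}$. Since $\|F_i\|\le1$, the vector $f_i$ has size at most $\gamma^{D/2}<2$. By (11), block $(j,s)$ of $\mathbf\Pi_i(\eta_i+f_i)$ has size at most $\sqrt\gamma\,\beta_{s-1}+3$. Subtracting $f_i$ adds at most 2, and adding $I$ to the covariance adds at most 1. The total is at most $\beta_s$, so $\Phi(\Sigma)\in\mathcal K$.

By Brouwer's theorem, $\Phi$ has a fixed point $\Sigma\in\mathcal K$. We use its projections.

*Stability.* Suppose $\varphi^*\mathcal A=\lambda\varphi^*$ with $|\lambda|\ge1$ and $\varphi=(\varphi_e,\varphi_\omega)$. The fixed point equation gives
$$(1-\gamma|\lambda|^2)\,\varphi^*\Sigma\varphi\ge|\varphi_e|^2,$$
so $\varphi_e=0$. The shift of $\omega$ is nilpotent, so $\varphi_\omega=0$ as well. Thus $\mathcal A$ is stable.

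*Gain.* Iterating the fixed point equation gives $\sum_{r\ge0}\gamma^r\mathcal A^r\mathcal B\mathcal B^T(\mathcal A^T)^r\preceq\Sigma$. So the impulse response $(G_r)$ of any block of $e_i$ satisfies $\sum_r\gamma^rG_rG_r^T\preceq169D^2I$. For a complex unit vector $c$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_r|G_r^Tc|\Big)^2\le169D^2\sum_r\gamma^{-r}=169D^2(D+1)\le338D^3 .$$
This bounds the squared $H_\infty$ norm. ∎

### C. A Rank Obstruction

Fix an integer $M\ge1$ and a real number $\Lambda\ge2$. The tree has a *hub* $q_0$, an edge from $q_0$ to a *receiver* $r_0$, and, if $D\ge3$, a path $q_{D-2}\to\dots\to q_0$. For $1\le t\le D-1$ and $1\le l\le n-1$, it also has:

- a *bank* $\mathbb B_t$ of $M$ vertices, each with an edge to $q_{t-1}$;
- a receiver $r_{t,l}$ with an edge from the hub;
- a separate path of $t$ vertices, the last of which has an edge to $r_{t,l}$;
- a bank $\mathbb B_{t,l}$ of $M$ vertices, each with an edge to the first vertex of that path.

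This tree has depth $D$. Let $A=aI$ and $Q=a^2I$, and write $x=(x',\theta)\in\mathbb R^{n-1}\times\mathbb R$. The noiseless outputs are as follows.

| Vertex | Output |
|---|---|
| Hub | $x'$ and $a^{-D-1}\theta$ |
| Each vertex of $\mathbb B_t$ | $M^{-1/2}\Lambda^tx'$ |
| Each vertex of $\mathbb B_{t,l}$ | $M^{-1/2}(\Lambda^tx'_l+a^{t-D}\theta)$ |

Each bank vertex also measures $\exp(-a)\,x$, which ensures the detectability condition. The other vertices measure nothing.

**Lemma V.5.** Consider this tree or its bidirectional version, and let $\rho\ge1$. For all sufficiently large $a$, no linear scheme of dimension $b$ achieves ratio $\rho$ in either of these cases:

**(a)** $b<(n-1)D$ and $\rho<\Lambda^2/(27nD^2)$;

**(b)** $b\le(n-1)D$ and $\rho<\Lambda/(18\sqrt nD)$.

*Proof.* Suppose that such schemes exist along a sequence $a\to\infty$. All limits refer to this sequence, with the other parameters fixed.

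For an estimate at time $k$, say that a sample taken at time $k-2-s$ has *age* $s$. A receiver's estimate can involve:

- samples of the hub, of age at least $0$;
- samples of $\mathbb B_t$, of age at least $t$;
- samples of $\mathbb B_{t,l}$, of age at least $t$ if the receiver is $r_{t,l}$, and at least $t+2$ otherwise.

*Targets.* We consider $(n-1)D+1$ functionals $c^Tx(k)$, in three groups:

1. $a^{-2}x'_l(k)$ at $r_0$, for each $l$;
2. $a^{-D-2}\theta(k)$ at $r_{t,l}$, for each $t$ and $l$;
3. $a^{-D-3}\theta(k)$ at $r_0$.

Each has optimal error variance at most $2+o(1)$. To see this, note that $a^{-s-2}x(k)-x(k-2-s)$ has covariance $(1+o(1))I$. For groups 1 and 3, use the hub's sample of age 0. For group 2, sum the samples of age $t$ over $\mathbb B_{t,l}$, subtract component $l$ of the corresponding sum over $\mathbb B_t$, and divide by $\sqrt M$.

Hence, at some time $k\ge D+4$, the scheme estimates all targets with mean-square error at most $\beta^2:=3\rho$. We may replace each estimate by the conditional mean given the receiver's data. Since the messages are linear, this is a linear combination of samples. Its coefficient vector has norm at most $\beta$, because the measurement noises are independent with unit variance. By the *coefficient of a bank* we mean the sum of its members' coefficients, divided by $\sqrt M$.

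*A matrix of rank at most $b$.* For each target, let $z_0$ and $z_*$ be the coefficients of the hub's two outputs at age 0. Let $z_t$ be the coefficient of the tabulated output of $\mathbb B_t$ at age $t$. The rows $(z_0,z_1,\dots,z_{D-1},z_*)$ form a square matrix $Z$.

These samples are so recent that they can affect the receivers' estimates only through the single message $\mu_{q_0}(k-1)\in\mathbb R^b$. Thus $\mathrm{rank}\,Z\le b$. Passing to a subsequence, we may assume that $Z$ converges. Its limit also has rank at most $b$.

*Constraints from the process noise.* Write the noiseless part of an estimate as $\sum_su_s^Tx(k-2-s)$. The coefficient of $w(k-3-s)$ in its error is
$$\lambda_s=a^{s+2}c-\sum_{r=0}^sa^{s-r}u_r .$$
Since $Q=a^2I$, we have $|\lambda_s|\le\beta/a$ for $s\le D+1$. Hence
$$u_0=a^2c+o(1),\qquad |u_s|=|a\lambda_{s-1}-\lambda_s|\le\beta+o(1)\quad(1\le s\le D+1). \tag{12}$$
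The outputs $\exp(-a)\,x$ contribute only $o(1)$ to these quantities.

By (12), $z_0$ tends to the $l$-th unit vector $\mathbf e_l$ in group 1, and to zero in groups 2 and 3.

Next, consider the $\theta$-component of $\lambda_{D+1}=o(1)$. A coefficient of the hub's $\theta$-output at age $s$ enters with weight $a^{-s}$. A coefficient of $\mathbb B_{t,l}$ at age $s$ enters with weight $a^{t+1-s}$. For group 3, the age restrictions give $z_*=1+o(1)$. For the target at $r_{t,l}$, they give $a=a\alpha+O(1)$, where $\alpha$ is the coefficient of $\mathbb B_{t,l}$ at age $t$. So $\alpha\to1$.

Finally, let $1\le s\le D-1$. The $x'$-part of $u_s$ consists of:

- the term $\Lambda^sz_s$;
- the term $\Lambda^s\alpha\mathbf e_l$, if the receiver is $r_{s,l}$;
- terms from the hub and from banks of index below $s$.

The last terms together have norm at most
$$\beta\Big(1+2\sum_{1\le t<s}\Lambda^{2t}\Big)^{1/2}\le2\beta\Lambda^{s-1}.$$
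By (12), the limit of $z_s$ is within $3\beta/\Lambda$ of $-\mathbf e_l$ at receiver $r_{s,l}$. At every other receiver it is within $3\beta/\Lambda$ of zero.

*Conclusion.* The limit of $Z$ has the form
$$\begin{pmatrix}I_{n-1}&\ast&\ast\\0&-I+R&f\\0&g^T&1\end{pmatrix},\qquad \|R\|\le\frac{3\beta\sqrt nD}{\Lambda},\quad |g|\le\frac{3\beta\sqrt D}{\Lambda},\quad |f|\le\beta\sqrt{nD}.$$
In case (a), $\|R\|<1$, so the rank is at least $(n-1)D$. In case (b),
$$\|R-fg^T\|\le6\beta^2\sqrt nD/\Lambda<1,$$
so the Schur complement $-I+R-fg^T$ is invertible and the rank is $(n-1)D+1$. In both cases the rank exceeds $b$, a contradiction. ∎

### D. Proof of Theorem III.1

**Sufficiency:** Take $Q=I$, and run (9) with the projections of Lemma V.4.

Let $j\in\mathbb U_i\setminus\{i\}$. By (P), applied with $s=d(j,i)$, the vector $\hat Y_p(k-1)$ of some $p\in\mathbb N_i$ contains $H_jx(k-1-d(j,i))$ plus a block of $e_p(k-1)$. Observer $i$ runs the filter of (F3) for $\mathbb U_i$, which exists by Lemma V.2. It uses its own $y_i$, and uses these signals in place of the other delayed measurements.

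With the true measurements, the error of this filter in direction $c$ would be $g_0*w+\sum_jg_j*v_j$. Here the $g$'s are stable impulse responses with
$$\|g_0\|_2^2+\sum_j\|g_j\|_2^2=c^TP_i^{\mathbb U_i}c.$$
In our scheme, each $v_j$ with $j\ne i$ is replaced by a time shift of a block of $e$. By Lemma V.4, the standard deviation of the error is at most
$$\|g_0\|_2+\sqrt{338D^3}\sum_j\|g_j\|_2\le\Big((1+338mD^3)\,c^TP_i^{\mathbb U_i}c\Big)^{1/2}.$$
By Lemma V.2, the scheme achieves ratio
$$(1+4D)(1+338mD^3)\le1700\,mD^4 .$$

Without noise, and from arbitrary initial states, (10) holds with $f_i=0$ and $v=0$ for $k\ge D$. Both $\mathcal A$ and the error dynamics of the filters are stable, so the scheme achieves omniscience.

**Necessity:** Use the directed tree of Subsection V-C with $M=1$. Given $\rho\ge1$, choose $\Lambda>18\sqrt nD\rho$ and apply Lemma V.5(b). ∎

## VI. Conclusions

Exchanging state estimates suffices for omniscience. For linear observers to be within a plant-independent factor of optimal on all graphs of depth $D$, messages of dimension $(n-1)D+1$ are necessary and sufficient. When only estimates are exchanged and $A$ has no eigenvalue on the unit circle, the loss is controlled by the signal-to-noise ratios. The best powers of $m$ and $D$ above the threshold, and the threshold for an individual graph, are not determined here.

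## Appendix I: The Proof of Proposition III.3

Write $x=(x',\theta)$ and $N=bL+1$. Take a directed path of length $NL$ ending at a hub. For $t=1,\dots,N$:

- the vertex at distance $tL$ from the hub measures $\Lambda^tx'$;
- a receiver $r_t$ has an edge from the hub;
- a separate path of length $tL+1$ leads to $r_t$ from a vertex that measures $\Lambda^tx'+\theta$.

The first vertex of the path to the hub also measures $\theta/\Lambda$, which ensures detectability.

Suppose that ratio $\rho$ is achievable along a sequence $\Lambda\to\infty$. Define ages as in Lemma V.5. The target at $r_t$ is $a^{-tL-2}\theta(k)$. Subtracting the two samples of gain $\Lambda^t$ and age $tL$ shows that its optimal error variance is at most $C_a$.

Choose $\beta$ with $\rho C_a<\beta^2<a^{2L-2}$. At a suitably large time $k$, we obtain linear estimates with mean-square error at most $\beta^2$, and hence with coefficient norm at most $\beta$.

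For the estimate at $r_t$, let $\alpha^t\in\mathbb R^L$ hold the coefficients of $\Lambda^tx'+\theta$ at ages $tL,\dots,tL+L-1$. Let $z^t_s\in\mathbb R^L$ hold those of $\Lambda^sx'$ at ages $sL,\dots,sL+L-1$.

The process noise that enters $\theta$ at age $tL+L-1$ appears in the error with coefficient
$$a^{L-1}\Big(1-\sum_{r=0}^{L-1}a^{-r}\alpha^t_r\Big)+o(1).$$
Its absolute value is at most $\beta<a^{L-1}$. So $\alpha^t$ stays bounded away from zero.

The sequence $x'$ is white with unit variance, so its total coefficient at each age is at most $\beta$ in absolute value. Divide this bound by $\Lambda^s$ at ages $sL,\dots,sL+L-1$. This gives $z^t_t+\alpha^t\to0$, and $z_s^t\to0$ for $s\ne t$.

Hence every limit point of the matrix with rows $(z_1^t,\dots,z_N^t)$ has rank $N$. But the samples that index its columns affect the receivers only through the hub's messages at times $k-L,\dots,k-1$. So the rank is at most $bL<N$, a contradiction. ∎

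## Appendix II: The Proof of Proposition III.4

Fix $\nu\ge96^{18}$ with $\nu+1$ a power of two. Delete the constant row of a Sylvester–Hadamard matrix to obtain a $\nu\times(\nu+1)$ sign matrix $X$. Its rows sum to zero, and its norm is $\nu^{-1/2}$ times that of the all-ones matrix of the same size.

*The graph.* For an integer $h$, there are $N=(\nu+1)^{2h}$ sensors $j\in\{1,\dots,\nu+1\}^{2h}$ and $N'=\nu^{2h}$ receivers $i\in\{1,\dots,\nu\}^{2h}$. Let $\chi_s(i,j)=X(i_s,j_s)$.

There are also $(2\nu)^h$ relays. A relay selects one coordinate $s$ from each pair $\{2t-1,2t\}$, and a value $\iota_s\in\{1,\dots,\nu\}$ for it. It hears the sensors with $X(\iota_s,j_s)=1$ for all selected $s$. It is heard by the receivers with $i_s=\iota_s$ for all selected $s$.

Thus $j$ reaches $i$ exactly when no pair $(\chi_{2t-1},\chi_{2t})$ equals $(-1,-1)$. Each receiver is reached by $f=(3/4)^hN$ sensors.

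*The plant.* Let $A=a$ and $Q=1$. Sensors measure $x$, and the other vertices measure nothing. Suppose that ratio $\rho$ is achievable along a sequence $a\to\infty$.

At each receiver, the optimal error variance for $a^{-3}x(k)$ is at most $1/f+o(1)$. Take linear estimates at a large time $k$, as in Lemma V.5, and let $G_{ij}$ be the coefficient of $y_j(k-3)$ at receiver $i$. The coefficient of $w(k-5)$ in the error is $a(1-\sum_jG_{ij})+O(1)$, and it is bounded. Hence a limit point $G$ has these properties:

- $G_{ij}=0$ unless $j$ reaches $i$;
- each row has sum 1 and squared norm at most $\rho/f$;
- $\mathrm{rank}\,G\le(2\nu)^hb$, since these samples pass through one message per relay.

*A test matrix.* Define
$$\psi_t=-\tfrac13\chi_{2t-1}\chi_{2t},\qquad \phi_t=\chi_{2t-1}+\chi_{2t}-\tfrac23\chi_{2t-1}\chi_{2t},\qquad \Psi=\sum_{|S|\ge h/18}\ \prod_{t\in S}\psi_t\prod_{t\notin S}\phi_t,$$
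where $S$ ranges over subsets of $\{1,\dots,h\}$ and products are entrywise.

Fix $i$, and let $j$ be uniform among the sensors that reach it. The $h$ pairs are then independent and uniform on three values. On these values, $\phi_t+\psi_t=1$, and $\phi_t,\psi_t$ are orthogonal with mean squares $8/9$ and $1/9$. By the Chernoff bound,
$$\mathrm E\,(1-\Psi_{ij})^2=\Pr[\mathrm{Bin}(h,1/9)<h/18]\le \exp(-h/72).$$

Each monomial of $\Psi$ involves at least $19h/18$ distinct $\chi_s$, and the absolute values of the coefficients sum to at most $3^h$. As a matrix, each monomial is a Kronecker product of copies of $X$ and of the all-ones matrix. Hence
$$\|\Psi\|\le3^h\nu^{-19h/36}\sqrt{NN'}.$$

*Conclusion.* We have
$$N'=\sum_{i,j}G_{ij}(1-\Psi_{ij})+\sum_{i,j}G_{ij}\Psi_{ij}\le\|G\|_F\Big(\sqrt{N'f\exp(-h/72)}+\sqrt{\mathrm{rank}\,G}\;\|\Psi\|\Big).$$
Since $\|G\|_F^2\le N'\rho/f$, this gives
$$\rho^{-1/2}\le \exp(-h/144)+\big(b\,(24\nu^{-1/18})^h\big)^{1/2}.$$
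For $b\le2^h$, it follows that $\rho\ge\exp(h/72)/4$. Any smaller ratio therefore fails for all large $a$. As $m\le3(\nu+1)^{2h}$, the proposition holds for a small enough $c_0$ and all large $h$. ∎
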